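# Dif-MAML on Normalized Networks Learns Which Layers to Adapt

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) is designed to learn a launch model, while the rule that adapts this model to a task is fixed in advance. We prove that on networks with normalization layers the unmodified algorithm also learns the rule. The norm of each normalized block of weights encodes an inner step-size for that block. Decentralized meta-training drives these step-sizes and the launch model to joint first-order optimality in time average, with a speedup linear in the number of agents. For regression tasks near a common teacher, on any smooth architecture that meets a nondegeneracy condition, the learned step-sizes are globally optimal to leading order. Blocks that should not adapt are frozen at an exact rate. In an example with $B$ blocks and $K$ agents, normalization lowers the number of samples needed for a new task from order $B$ to order $K$. Finally, for constant step-sizes we identify a critical number of agents. Below it, MAML can lose all ability to adapt, however small its step-sizes are.

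## 1 Introduction

A meta-learner uses past tasks to reduce the data needed for a new one. In MAML (Finn et al., 2017), everything that is learned is stored in a *launch model*, which is then fitted to each task by gradient steps of a prescribed size $\alpha$. Kayaalp, Vlaski and Sayed (2020) introduced a decentralized version, Dif-MAML. They showed that the agents agree on a launch model and that this model becomes approximately stationary for the aggregate objective.

They also reported that batch normalization was needed in their experiments, since averaging across agents shrinks the weights. Their analysis does not cover this case. A normalized loss is unchanged when a block of weights is rescaled. Its gradient is therefore unbounded near the origin, and it tends to zero at large norms whatever the quality of the model. The usual smoothness assumptions fail, and a small gradient certifies nothing.

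We ask what meta-training computes on such networks. The weight norms do not affect the predictions of the launch model, but they do affect its adaptation, and meta-training optimizes them. Our contributions are as follows.

- We show that Dif-MAML approaches the optimality conditions of a larger problem, in which every normalized block has its own nonnegative inner step-size (Theorem 1). The result allows non-convex losses, several inner steps, and unrelated task distributions at different agents.
- For nearby regression tasks we prove global optimality of the learned step-sizes. It suffices that ordinary training on the mean task succeeds from the same initialization and that $\alpha$ is not too large (Theorem 2).
- For constant step-sizes we find the number of agents below which MAML can degenerate into joint training (Theorem 3).
- We give a problem on which Dif-MAML identifies exactly the task-dependent blocks, from almost every initialization. Without normalization, or without cooperation, few-shot learning fails on it (Theorem 4).

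**Notation.** We write $\nabla_b$ for the gradient in block $b$ of the model and $\partial_b$ for the derivative in the step-size $\beta_b$. Gradients in directions $\theta$ are tangential. Inequalities between vectors are entrywise.

### 1.1 Problem Formulation

A model is $w=(v,w^1,\dots,w^B)$. The nonzero blocks $w^b$ feed normalization layers. The *free block* $v$, which may be absent, holds all other parameters. Set

$$r_b=\|w^b\|,\qquad \theta=(v,\,w^1/r_1,\dots,w^B/r_B),$$

and let $\Theta$ be the set of such $\theta$. The loss on a batch $\mathcal X$ satisfies

$$Q(w;\mathcal X)=Q(\theta;\mathcal X).\tag{1}$$

There are $K$ agents. Agent $k$ draws a task $t$ from its own distribution. It then draws support batches $\mathcal X_1,\dots,\mathcal X_N$ and an independent query batch $\mathcal X_o$, all with the same task-dependent law. We write $\xi_k$ for these data and $J^{(t)}$ for the expected loss on task $t$. The meta-loss is

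$$\overline Q(w;\xi)=Q(w^{(N)};\mathcal X_o),\qquad w^{(0)}=w,\quad w^{(j)}=w^{(j-1)}-\alpha\nabla Q(w^{(j-1)};\mathcal X_j).\tag{2}$$

If $\xi$ contains several tasks, (2) is averaged over them. The network objective is

$$F(w)=\frac1K\sum_{k=1}^K F_k(w),\qquad F_k(w)=\mathbb E\,\overline Q(w;\xi_k).$$

For $N=1$ this is the adjusted objective of Kayaalp et al. (2020).

We compare it with a problem that also chooses the adaptation rule. Let $\varphi(\theta,\beta;\xi)$ be the meta-loss (2) launched from $\theta$, with $\alpha$ replaced by

$$D_\beta=\mathrm{diag}(\alpha I,\beta_1I,\dots,\beta_BI).$$

Define $\Phi_k=\mathbb E\,\varphi(\cdot\,;\xi_k)$ and $\Phi=\frac1K\sum_k\Phi_k$. The *joint problem* is to minimize $\Phi$ over $\mathcal D=\Theta\times[0,\infty)^B$. Its Karush–Kuhn–Tucker (KKT) conditions are

$$\nabla_\theta\Phi=0,\qquad \beta_b\,\partial_b\Phi=0,\qquad \partial_b\Phi\ge0\qquad(b=1,\dots,B).\tag{3}$$

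A block with $\beta_b=0$ is *frozen*: all tasks use it unchanged.

### 1.2 Related Work

Convergence analyses of MAML assume globally smooth task losses (Fallah et al., 2020; Hu et al., 2020; Kayaalp et al., 2020; Ji et al., 2022). They establish stationarity for a fixed inner step-size. Our treatment of the network follows the centroid analysis of Vlaski and Sayed (2021).

It is well known that a normalized block has an effective step-size proportional to $1/r_b^2$ (van Laarhoven, 2017; Hoffer et al., 2018). Arora et al. (2019) used the monotone growth of $r_b$ to prove that ordinary training tunes its own rate. Kunin et al. (2021) studied the associated conservation law. Our starting point is that the inner loop breaks this law, by an amount proportional to $\partial_b\Phi$. The resulting dynamics are an instance of mirror descent arising from a reparametrization (Amid and Warmuth, 2020).

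Inner step-sizes are learned explicitly by Li et al. (2017), Antoniou et al. (2019) and Khodak et al. (2019). Von Oswald et al. (2021) observed sparsity when the set of adapted weights is learned. Raghu et al. (2020) found that plain MAML barely adapts the body of a network, which they called feature reuse. Bronskill et al. (2020) studied the statistics used by normalization layers in meta-learning. Tian et al. (2024) studied the shrinkage of weights under gossip averaging.

The closest guarantees rely on depth. Arnold et al. (2021) observed that extra linear layers act as a learned preconditioner. Saunshi et al. (2020) separated two-layer linear networks from convex models in sample complexity, and our lower bound in Section 4 is of their type. Collins et al. (2022) and Yüksel et al. (2024) proved representation learning for two-layer linear networks. We are not aware of an earlier proof that MAML optimizes its inner step-sizes through normalization.

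## 2 Dif-MAML on Normalized Networks

### 2.1 The Diffusion Recursion

We study the original algorithm, with combination matrix $A=[a_{\ell k}]$ and deterministic outer step-sizes $\mu_i\ge0$:

$$w_{k,i}=\sum_{\ell=1}^K a_{\ell k}\,(w_{\ell,i-1}-\mu_ih_{\ell,i}),\qquad h_{\ell,i}=\nabla\overline Q(w_{\ell,i-1};\xi_{\ell,i}).\tag{4}$$

Every agent draws fresh, independent data at each iteration. The case $K=1$ is ordinary MAML. The centroid is $w_{c,i}=\frac1K\sum_kw_{k,i}$, and $e_{k,i}=w_{k,i}-w_{c,i}$.

### 2.2 Effective Inner Step-Sizes

To each model we associate the point

$$q(w)=(\theta,\beta)\in\mathcal D,\qquad \beta_b=\alpha/r_b^2 .$$

We write $q_i=(\theta_i,\beta_i)=q(w_{c,i})$. The algorithm never computes these quantities. For a function $g$ on $\mathcal D$, set

$$t_n=\sum_{i\le n}\mu_i,\qquad \operatorname{avg}_n g=\frac1{t_n}\sum_{i\le n}\mu_i\,g(q_{i-1}).$$

## 3 Theoretical Results

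### 3.1 Assumptions

**Assumption 1 (Smooth normalized losses).** The loss satisfies (1) and is smooth where all blocks are nonzero. On compact subsets of this region, the loss and each of its derivatives are bounded uniformly in the data.

For bounded data and smooth activations, this covers weight normalization and the scale-invariant smoothing of batch normalization used by Arora et al. (2019).

**Assumption 2 (Combination matrix).** $A$ is doubly stochastic, and $\lambda=\|A-\frac1K\mathbf 1\mathbf 1^{\mathsf T}\|<1$.

**Assumption 3 (Initialization).** The centroid $w_{c,0}$ and the averages $\sum_\ell[A^i]_{\ell k}w_{\ell,0}$, $i\ge0$, have no zero normalized block.

This holds for a common initialization, and almost surely for independent initializations with densities.

**Assumption 4 (Trapping region).** There is a bounded, relatively open set $\Omega\subset\mathcal D$ such that the gradient flow $w(t)$ of $F$ from $w_{c,0}$ satisfies, at some time $T\ge0$,

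$$q(w(T))\in\Omega,\qquad F(w(T))<\min_{\partial\Omega}\Phi .$$

The boundary is taken relative to $\mathcal D$, so $\Omega$ may contain points with $\beta_b=0$. The assumption prevents the step-sizes and the free block from diverging, but it allows the weight norms to diverge. We verify it in Theorem 2.

### 3.2 The Joint Objective

**Lemma 1 (Step-sizes are stored in the norms).** Under Assumption 1, $\overline Q(w;\xi)=\varphi(q(w);\xi)$. The function $\varphi$ is smooth on all of $\mathcal D$, with derivatives bounded on bounded sets uniformly in $\xi$. Moreover,

$$r_b\nabla_b\overline Q=\nabla_{\theta^b}\varphi-2\beta_b(\partial_b\varphi)\,\theta^b,\qquad (w^b)^{\mathsf T}\nabla_b\overline Q=-2\beta_b\,\partial_b\varphi .\tag{5}$$

*Proof.* See Appendix A.

Along the gradient flow of $F$, identity (5) gives

$$\frac{d}{dt}\,\beta_b^{-2}=\frac8\alpha\,\partial_b\Phi .$$

Each weight norm thus accumulates the derivative of the risk in its own step-size. The next lemma is the discrete counterpart over a network.

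**Lemma 2 (Norm recursion).** Fix a block $b$ and an iteration $i$. Let $r$ and $r_+$ be the centroid's block norms before and after the iteration. Write $e_k=e^b_{k,i-1}$, $h_k=h^b_{k,i}$ and $\varphi_k'=\partial_b\varphi(q(w_{k,i-1});\xi_{k,i})$. Then

$$r_+^2-r^2=\frac{\mu_i}K\sum_k\Big(\frac{4\alpha\,\varphi'_k}{\|w^b_{k,i-1}\|^2}+2e_k^{\mathsf T}h_k\Big)+\mu_i^2\Big\|\frac1K\sum_kh_k\Big\|^2.\tag{6}$$

*Proof.* See Appendix A.

Identity (5) also shows why analyses that need a small inner step cannot simply be localized. Take $N=1$, exact task gradients and no free block. At a stationary point of $F$, (5) forces

$$\mathbb E\,\nabla J^{(t)}(w)^{\mathsf T}\nabla J^{(t)}(w^{(1)})=0.$$

If the task gradients are $L$-Lipschitz along the inner step, the left side is at least $(1-\alpha L)\,\mathbb E\|\nabla J^{(t)}(w)\|^2$. Hence $\alpha L\ge1$, unless $w$ is already stationary for almost every task.

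### 3.3 Evolution Analysis

Let $\rho_n=\lambda^n+\sum_{j\le n}\lambda^{n-j}\mu_j$.

**Theorem 1 (Dif-MAML solves the joint problem).** Under Assumptions 1–4 there are positive constants $c,C,C',\mu_0,t_0$ with the following property. Let $\delta\in(0,1)$, and suppose that

$$\sup_i\mu_i\le\mu_0,\qquad \sum_i\mu_i^2\le c\,\delta K .$$

Then, with probability at least $1-\delta$, every $n$ with $t_n\ge t_0$ satisfies $q_n\in\Omega$, $\max_k\|e_{k,n}\|\le C'\rho_n$, and

$$\operatorname{avg}_n\Big[\|\nabla_\theta\Phi\|^2+\sum_b(\beta_b\partial_b\Phi)^2\Big]\le\frac{C}{\sqrt{t_n}},\tag{7}$$

$$\operatorname{avg}_n\big[\nabla_\beta\Phi^{\mathsf T}(\beta-u)\big]\le\frac{C(1+\|u\|)}{\sqrt{t_n}}\quad\text{for all }u\ge0,\tag{8}$$

$$\Big|\beta_{b,n}^{-2}-\frac{8t_n}{\alpha}\operatorname{avg}_n\partial_b\Phi\Big|\le C't_n^{1/4}\quad\text{for all }b.\tag{9}$$

The constants $c$ and $C$ depend only on $\Phi,\alpha,N,\Omega,w_{c,0}$ and the bounds in Assumption 1. They do not depend on $K$, on $A$, or on how the tasks are divided among the agents.

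*Proof.* See Appendix B.

Bound (7) gives the first two conditions in (3), and it cannot be met by merely inflating the weights. Bound (8) gives the third condition in time average. When $\Phi$ is convex in $\beta$, it says that the learned step-sizes have no regret against any fixed choice.

For $n$ iterations of size $\sqrt{c\delta K/n}$, with $n$ large, both bounds are $O((Kn)^{-1/4})$. They depend only on the total amount of data processed by the network.

**Corollary 1 (Freezing rate).** Suppose also that $t_n\to\infty$. Almost surely on the event of Theorem 1, the disagreement tends to zero and $\Phi(q_n)$ converges.

Suppose further that $q_n$ converges, or that $\Phi$ takes distinct values at the points of $\overline\Omega$ that meet the first two conditions in (3). Then $\operatorname{avg}_n\|q-q^o\|\to0$ for a KKT point $q^o$. Every block with $\gamma_b:=\partial_b\Phi(q^o)>0$ satisfies

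$$\beta_{b,n}\sim\sqrt{\frac{\alpha}{8\gamma_bt_n}} .\tag{10}$$

*Proof.* See Appendix B.

A block that freezes stops adapting, but by (7) its direction is still trained to stationarity. This is feature reuse.

### 3.4 Global Optimality for Nearby Tasks

We now take $N=1$ and $Q=\frac12\|f(w;X)-Y\|^2$. Here $f(w;X)$ is the vector of outputs on an input batch $X$, and $f$ has the properties in Assumption 1. The labels are

$$Y=f^\star(X)+\varepsilon Z,$$

where $Z$ contains both the variation between tasks and the label noise. Primes refer to the query batch.

**Assumption 5 (Nearby tasks).** The law of $X$ is the same for all tasks. The variable $Z$ is bounded, and $\mathbb E[Z\mid X]=0$ when the agent and the task are drawn at random. There is a smooth compact submanifold $\mathcal M\subset\Theta$ without boundary, possibly a point, on which $f=f^\star$. At each $\vartheta\in\mathcal M$, the Jacobians $G$ and $G'$ of $f$ on the two batches satisfy:

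- If $\zeta\ne0$ is tangent to $\Theta$ and normal to $\mathcal M$, then $\|G\zeta\|$ is not almost surely zero, but it is arbitrarily small with positive probability.
- If $u\ge0$ and $u\neq0$, then $G'(D_u-D_0)G^{\mathsf T}Z$ is not almost surely zero.

The first condition says that a batch may fail to reveal an error in the launch model. The second says that the step-sizes affect the prediction. Define

$$R(\vartheta,\beta)=\tfrac12\,\mathbb E\,\|G'D_\beta G^{\mathsf T}Z-Z'\|^2 .$$

By (14) below, $\varepsilon^2R(\vartheta,\beta)$ is the smallest risk that any launch model attains with step-sizes $\beta$ in the network linearized at $\vartheta$.

**Theorem 2 (Optimal step-sizes).** Let Assumptions 1–3 and 5 hold, together with one of the following conditions, whose thresholds do not depend on $\varepsilon$:

1. $\alpha>0$ is arbitrary, and $\theta_0$ is close enough to $\mathcal M$.
2. The gradient flow of $\frac12\mathbb E\|f(w;X)-f^\star(X)\|^2$ from $w_{c,0}$ converges in direction to a point of $\mathcal M$, and $\alpha>0$ is small enough.

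Then Assumption 4 holds for all sufficiently small $\varepsilon>0$, and the following statements hold on the event of Theorem 1.

**(a)** With $\vartheta$ denoting a point of $\mathcal M$ nearest to $\theta$, and for $t_n\ge t_0$,

$$\operatorname{avg}_n\Phi\le\varepsilon^2\min_{u\ge0}\operatorname{avg}_nR(\vartheta,u)+O(\varepsilon^3)+\frac{C_\varepsilon}{\sqrt{t_n}} .$$

**(b)** Suppose that $\mathcal M$ is a point and $t_n\to\infty$. Then $R$ has a unique minimizer $\beta^\star\ge0$. Almost surely, $q(w_{k,n})$ converges for every agent to the unique minimizer $q^o=(\theta^o,\beta^o)$ of $\Phi$ on $\Omega$, and

$$\beta^o=\beta^\star+O(\varepsilon),\qquad \Phi(q^o)=\varepsilon^2R(\beta^\star)+O(\varepsilon^3),\qquad \operatorname{avg}_n\Phi\le\Phi(q^o)+\frac{C_\varepsilon}{\sqrt{t_n}} .$$

Every block with $\partial_bR(\beta^\star)>0$ freezes at the rate (10). If there is such a block, the rate $t_n^{-1/2}$ cannot be improved.

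*Proof.* See Appendix C.

Without a free block, $\beta^\star$ does not involve $\alpha$, so the nominal step-size is forgotten. The same is true of the shrinkage noted by Kayaalp et al. (2020). Averaging $K$ independent centered initializations multiplies $\beta$ by about $K$, which changes only the starting value of a quantity that is then learned.

### 3.5 Constant Step-Sizes and a Critical Number of Agents

If the outer step-size is a constant $\mu$ for all time, the last term in (6) accumulates and inflates the norms. It can outweigh the benefit of adaptation.

Suppose there is no free block and all agents have the same task distribution. Let $J(\theta)=\Phi(\theta,0)$ be the risk of joint training, without adaptation. Let $\theta^o$ be a local minimizer of $J$ with positive definite Hessian on $\Theta$. Define

$$\omega_b=N\,\mathbb E_t\|\nabla_bJ^{(t)}(\theta^o)\|^2,\qquad \sigma_b^2=\mathbb E\|\nabla_{\theta^b}\varphi(\theta^o,0;\xi)\|^2 .$$

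These measure task diversity and gradient noise in block $b$. Assume $\omega_b>0$, and set

$$\Lambda_b=\frac{\sigma_b^2}K-\frac{4\alpha}\mu\,\omega_b,\qquad K^\star=\frac{\mu}{4\alpha}\,\min_b\frac{\sigma_b^2}{\omega_b}.$$

**Theorem 3 (Collapse to joint training).** Let Assumptions 1 and 2 hold, and fix the ratio $\alpha/\mu$.

**(a)** Suppose $K<K^\star$, and start all agents from one model with fixed block norms. With probability tending to one as $\mu\to0$ and $\theta_0\to\theta^o$,

$$\theta_n\to\theta^o\qquad\text{and}\qquad\beta_{b,n}\sim\frac{\alpha}{\mu\sqrt{2\Lambda_bn}}\quad\text{for every }b.$$

**(b)** Suppose $K>K^\star$. There is a neighborhood of $(\theta^o,0)$ in $\mathcal D$, independent of $\mu$ and of the initialization, such that the probability that all agents eventually remain in it is zero.

*Proof.* See Appendix D.

The limit in part (a) violates (3), because $\partial_b\Phi(\theta^o,0)=-\omega_b<0$. Every block would benefit from adapting, yet all of them freeze. With identical tasks and step-sizes, an isolated agent can suffer this collapse while a sufficiently large network cannot.

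## 4 An Example

Take $B\ge K$ blocks in $\mathbb R^2$ and no free block. A batch $X$ has $m$ independent rows, each uniform on the sphere of radius $\sqrt{2B}$ in $\mathbb R^{2B}$. The normalized model is $f(w;X)=X\theta/\sqrt m$.

Let every block of $\theta^\star$ equal $(1,0)$, and let $u_b\in\mathbb R^{2B}$ be the second coordinate vector of block $b$. Agent $k$ sees two equally likely, noiseless linear tasks, with coefficients $\theta^\star\pm\varepsilon u_k$. The algorithm is not told which blocks vary. The best risk without adaptation is $\varepsilon^2/2$, and we measure *relative risk* in this unit.

**Theorem 4 (Normalization and cooperation are both needed).** Fix $B,K,m$ and an initialization outside a set of measure zero. Take any sufficiently small $\alpha$, and then any sufficiently small $\varepsilon$. Use step-sizes as in Theorem 1 with $t_n\to\infty$.

**(a)** With probability at least $1-\delta$, the limit of Dif-MAML adapts exactly the blocks $1,\dots,K$. Its relative risk is at most $(K+1)/m$.

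**(b)** With probability at least $1-\delta$, agent $k$ working alone freezes every block except block $k$. Its limiting relative risk on the tasks of any other agent is at least $1$.

**(c)** Consider the unnormalized model $Xw/\sqrt m$. Every launch model, followed by any number of gradient steps of any sizes on the $m$ support samples, has relative risk at least $1-m/(2B)$.

*Proof.* See Appendix E.

Halving the risk on a new task thus takes at most $2(K+1)$ samples with normalization, and at least $B$ samples without it. The two models have the same number of parameters.

## 5 Conclusion

On a normalized network, the launch model stores an adaptation rule in its weight norms. We showed that Dif-MAML optimizes this rule, freezes the blocks that should be shared, and can thereby reduce the number of samples per task by an unbounded factor. With constant step-sizes, cooperation can also decide whether adaptation survives.

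The results have limits. For general tasks the guarantee is first-order, and the sign condition in (3) holds in time average unless Corollary 1 applies. Global optimality is proved for one inner step and nearby regression tasks, and we have not tracked how small $\varepsilon$ must be. The analysis assumes exact scale invariance and smooth activations, and it does not cover Adam.

# APPENDIX

## A Proofs for the Joint Objective

### A.1 Proof of Lemma 1

Differentiating (1) gives two facts. Dividing block $b$ by $r>0$ multiplies $\nabla_bQ$ by $r$ and leaves the other blocks of the gradient unchanged. Also, $(w^b)^{\mathsf T}\nabla_bQ(w)=0$.

Divide block $b$ of every inner iterate in (2) by the launch norm $r_b$. By the first fact, the rescaled iterates start at $\theta$ and follow (2) with $D_\beta$ in place of $\alpha$. Hence $\overline Q=\varphi\circ q$.

By the second fact, the block norms along this recursion never fall below one, whatever $\beta$ is. For $(\theta,\beta)$ in a bounded set, the $N$ iterates therefore stay in a compact set on which Assumption 1 applies. This proves the smoothness claim.

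Finally, (5) follows from the chain rule, with $\partial\theta^b/\partial w^b=(I-\theta^b\theta^{b\mathsf T})/r_b$ and $\nabla_b\beta_b=-2\beta_b\theta^b/r_b$. ∎

### A.2 Proof of Lemma 2

Since $A$ is doubly stochastic, $w_{c,i}=w_{c,i-1}-\frac{\mu_i}K\sum_kh_{k,i}$. Expand the squared norm of block $b$. In the $k$-th cross term, substitute $w^b_{c,i-1}=w^b_{k,i-1}-e_k$ and apply (5). ∎

## B Proofs for Evolution Analysis

### B.1 Proof of Theorem 1

Constants $C$ have the dependence stated in the theorem. Constants $C'$ may also depend on the network and on the individual initializations. Put $\bar\mu=\sup_i\mu_i$, and write $o(1)$ for quantities bounded by $C'\bar\mu$. We take $c\le1$, so $\sum_i\mu_i^2\le K$.

Let $\mathcal W_M=\{w:\|v\|\le M,\ r_b\ge1/M\text{ for all }b\}$. After time $T$ the flow stays in $q^{-1}(\Omega)$, because $F$ decreases. Choose $M\ge2$ so that $\mathcal W_{M/2}$ contains the whole flow and $q^{-1}(\Omega)$. With $\varrho=1/(2M)$, the $\varrho$-neighborhood of $\mathcal W_{M/2}$ lies in $\mathcal W_M$, and that of $\mathcal W_M$ lies in $\mathcal W_{2M}$.

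On $\mathcal W_{2M}$, the map $q$ has bounded first and second derivatives. By Lemma 1, $\overline Q$ and $(\partial_b\varphi)\circ q$ have bounded first and second derivatives there, and $\|\nabla_b\overline Q\|\le C/r_b$. Let $\tau$ be the first time the centroid leaves $\mathcal W_M$.

**Step 1: agreement.** Stack the $e_{k,i}$ into $E_i$ and the $h_{k,i}$ into $H_i$. By (4),

$$\|E_i\|\le\lambda\big(\|E_{i-1}\|+\mu_i\|H_i\|\big).\tag{11}$$

The averages in Assumption 3 converge to $w_{c,0}$. Their closure therefore has a compact neighborhood $\mathcal U$ without zero blocks. Choose $i_0$ with $\lambda^{i_0}\|E_0\|\le\varrho/2$.

Suppose all iterates before time $i$ lie in $\mathcal U\cup\mathcal W_{2M}$. Their gradients are bounded by $C'$, so (11) gives

$$\|E_i\|\le C'\rho_i\qquad\text{and}\qquad\|E_i\|\le\lambda^i\|E_0\|+o(1).$$

If $i\le i_0$, the iterates at time $i$ are within $o(1)$ of the averages in Assumption 3, so they lie in $\mathcal U$. If $i_0\le i<\tau$, they are within $\varrho$ of the centroid, so they lie in $\mathcal W_{2M}$. For small $\mu_0$, induction gives these conclusions for all $i<\tau$.

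The first $i_0$ iterations move the centroid by $o(1)$ and have total weight $o(1)$. Young's convolution inequality gives $\sum_i\rho_i^2\le C'$, and we also have $\rho_i\le\lambda^i+o(1)$. Consequently,

$$\sum_i\mu_i\rho_{i-1}\le C',\qquad \sum_i\mu_i\rho_{i-1}^2=o(1),\qquad \sum_{i:\,t_i\le T+1}\mu_i\rho_{i-1}=o(1).$$

**Step 2: noise.** For $i_0<i\le\tau$, define

$$s_i=\frac1K\sum_k\big[h_{k,i}-\nabla F_k(w_{k,i-1})\big],$$

$$\chi_{b,i}=\frac1K\sum_k\big[\partial_b\varphi(q(w_{k,i-1});\xi_{k,i})-\partial_b\Phi_k(q(w_{k,i-1}))\big].$$

Set both to zero at other times. They are martingale differences with conditional second moments at most $C/K$.

For $\kappa\in(0,1)$, let $\mathcal E$ be the event that all partial sums of the following series have norm at most $\kappa$:

$$\sum\mu_is_i,\quad\sum\mu_i\nabla F(w_{c,i-1})^{\mathsf T}s_i,\quad\sum\mu_i\chi_{b,i},\quad\sum\mu_i\beta_{b,i-1}\chi_{b,i},\quad\sum\mu_i^2\|s_i\|^2 .$$

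The inequalities of Doob and Markov give $\mathbb P(\mathcal E^c)\le C\sum_i\mu_i^2/(K\kappa^2)$. Step 3 fixes $\kappa$ independently of the network. We then choose $c$ so that this probability is at most $\delta$. From now on we work on $\mathcal E$.

**Step 3: confinement.** For $i_0<i\le\tau$,

$$w_{c,i}=w_{c,i-1}-\mu_i\big(\nabla F(w_{c,i-1})+s_i+d_i\big),\qquad\|d_i\|\le C'\rho_{i-1}.$$

We take $t_0>T+1$, so we may assume $\sup_n t_n>T$. Let $n_1$ be the first index $n\geq i_0$ with $t_n\ge T$. Then $t_{n_1}=T+o(1)$.

Up to time $n_1$, the accumulated noise, disagreement and discretization errors total at most $\kappa+o(1)$. The discrete Gronwall inequality gives $\|w_{c,n}-w(t_n)\|\le C\kappa+o(1)$ for $n\le n_1$, as long as this bound is below $\varrho$. For small $\kappa$ and $\mu_0$, it follows that $\tau>n_1$ and $q_{n_1}\in\Omega$.

Smoothness also gives, with $\nabla F$ evaluated at $w_{c,i-1}$,

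$$F(w_{c,i})\le F(w_{c,i-1})-\frac{\mu_i}4\|\nabla F\|^2-\mu_i\nabla F^{\mathsf T}s_i+C\mu_i^2\|s_i\|^2+\mu_i\|d_i\|^2.\tag{12}$$

Thus $F(w_{c,n})\le F(w(T))+C\kappa+o(1)$ for $n_1\le n\le\tau$. Choose $\kappa$ and $\mu_0$ so that the excess over $F(w(T))$ is at most half the gap in Assumption 4.

Consecutive centroids are $o(1)$ apart, and $F$ has bounded gradient between them. The segment joining them therefore cannot meet $q^{-1}(\partial\Omega)$. Hence $q_n\in\Omega$ for all $n\ge n_1$, and $\tau=\infty$. Summing (12) now yields

$$\sum_i\mu_i\|\nabla F(w_{c,i-1})\|^2\le C.\tag{13}$$

**Step 4: norms.** Fix $b$, and write $r_i$ for the centroid's block norm. For $i>i_0$, the quantities in (6) satisfy

$$\|h_k\|\le C/r_{i-1},\qquad\|e_k\|\le C'\rho_{i-1},\qquad \Big|\frac{\alpha}{\|w^b_{k,i-1}\|^2}-\beta_{b,i-1}\Big|\le C'\rho_{i-1}\beta_{b,i-1}.$$

Put $g_i=\partial_b\Phi(q_{i-1})+\chi_{b,i}$ and $\epsilon_i=\mu_i(\rho_{i-1}+\mu_i)$. Then $\sum_i\epsilon_i\le C'$, and (6) gives

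$$|r_i^2-r_{i-1}^2-4\mu_i\beta_{b,i-1}g_i|\le C'\epsilon_i/r_{i-1}.$$

Since $r_i^4-r_{i-1}^4=2r_{i-1}^2(r_i^2-r_{i-1}^2)+(r_i^2-r_{i-1}^2)^2$, we also obtain

$$|r_i^4-r_{i-1}^4-8\alpha\mu_ig_i|\le C'\epsilon_ir_{i-1}.$$

Let $\bar r_n=\max_{i\le n}r_i\ge1/M$. Summing both relations gives

$$|r_n^2-4t_n\operatorname{avg}_n(\beta_b\partial_b\Phi)|\le C',\qquad |r_n^4-8\alpha t_n\operatorname{avg}_n\partial_b\Phi|\le C'\bar r_n .$$

The second bound, applied at all times up to $n$, gives $\bar r_n^4\le Ct_n+C'\bar r_n$. For $t_0$ large enough, $\bar r_n^4\le Ct_n$ whenever $t_n\ge t_0$. This proves (9). Increasing $t_0$ if necessary, we also obtain

$$\operatorname{avg}_n(\beta_b\partial_b\Phi)\le Ct_n^{-1/2},\qquad\operatorname{avg}_n\partial_b\Phi\ge-C't_n^{-3/4}\ge-t_n^{-1/2}.$$

These two bounds imply (8).

Finally, (5) shows that at every time $i\le n$,

$$\|\nabla_\theta\Phi\|^2+4\sum_b(\beta_b\partial_b\Phi)^2=\|\nabla_vF\|^2+\sum_br_b^2\|\nabla_bF\|^2\le C\sqrt{t_n}\,\|\nabla F\|^2 .$$

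Together with (13), this proves (7). ∎

### B.2 Proof of Corollary 1

The disagreement vanishes because $\rho_n\to0$. The last three terms in (12) form almost surely convergent series. After subtracting their partial sums, $F(w_{c,n})$ is nonincreasing and bounded. Hence it converges to some $\Phi_\infty$.

Let $\mathcal C$ be the set of points in $\overline\Omega$ that have value $\Phi_\infty$ and meet the first two conditions in (3). By (7) and compactness, the weighted fraction of time spent outside any neighborhood of $\mathcal C$ tends to zero. In particular, $\mathcal C$ is nonempty.

Under either hypothesis, it follows that $\operatorname{avg}_n\|q-q^o\|\to0$ for some $q^o\in\mathcal C$. Then (9) gives $\beta_{b,n}^{-2}/t_n\to8\,\partial_b\Phi(q^o)/\alpha$. The left side is nonnegative, which proves both the sign condition and (10). ∎

## C Proof of Theorem 2

**Step 1: expansion.** Parametrize a neighborhood of $\mathcal M$ by $(\vartheta,\zeta)$. Here $\vartheta\in\mathcal M$, the vector $\zeta$ is tangent to $\Theta$ and normal to $\mathcal M$, and $\theta$ is the blockwise normalization of $\vartheta+\zeta$.

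The query residual after adaptation is smooth in all variables and vanishes at $(\zeta,\varepsilon)=0$. Its linear part in $(\zeta,\varepsilon)$ is

$$G'(I-D_\beta G^{\mathsf T}G)\zeta+\varepsilon\,(G'D_\beta G^{\mathsf T}Z-Z').$$

The inputs are independent of the task, so $Z$ and $Z'$ have mean zero given $(X,X')$. The two terms are therefore orthogonal in $L^2$, and

$$\Phi=\tfrac12\zeta^{\mathsf T}\mathcal H\zeta+\varepsilon^2R(\vartheta,\beta)+O\big((\|\zeta\|+\varepsilon)^3\big),\qquad\zeta^{\mathsf T}\mathcal H\zeta=\mathbb E\|G'(I-D_\beta G^{\mathsf T}G)\zeta\|^2 .\tag{14}$$

Likewise, $\nabla_\zeta\Phi=\mathcal H\zeta+O((\|\zeta\|+\varepsilon)^2)$.

The form $\mathcal H$ is positive definite for all step-sizes, including $\alpha=0$. Indeed, let $S=\mathbb E\,G'^{\mathsf T}G'$, and suppose $\zeta^{\mathsf T}\mathcal H\zeta=0$ with $\zeta\neq0$. Since $G$ and $G'$ are independent, almost surely

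$$0<\|S^{1/2}\zeta\|=\|S^{1/2}D_\beta G^{\mathsf T}G\zeta\|\le C\|G\zeta\|.$$

This contradicts Assumption 5. By compactness, the positivity is uniform for bounded step-sizes. The second condition in Assumption 5 shows that $R\to\infty$ as $\|\beta\|\to\infty$ in the orthant, uniformly in $\vartheta$.

Now put $\zeta=\varepsilon z$. The residual divided by $\varepsilon$ extends smoothly to $\varepsilon=0$. Hence, in $C^2$ on compact sets,

$$\Psi_\varepsilon:=\varepsilon^{-2}\Phi=\Psi+O(\varepsilon),\qquad\Psi=\tfrac12z^{\mathsf T}\mathcal Hz+R .\tag{15}$$

The function $\Psi$ is convex in $\beta$, being the mean square of an affine function of $\beta$.

**Step 2: the flow reaches $\|z\|\le1$.** Let $\mathcal M^\star$ be the set of models with direction in $\mathcal M$ and with the block norms of $w_{c,0}$. By Step 1, there is $\eta_0>0$ such that every model within $\eta_0$ of $\mathcal M^\star$ with $\|\zeta\|\ge\varepsilon$ satisfies

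$$F\le C\|\zeta\|^2,\qquad\|\nabla F\|\ge c\|\zeta\| .$$

These constants are uniform over bounded ranges of $\alpha\geq0$.

In this region the flow satisfies $-\frac d{dt}\sqrt F\ge c\|\dot w\|$ and $\|\dot w\|\ge c\varepsilon$. A flow starting within $\eta_1$ of $\mathcal M^\star$ therefore travels at most $C\eta_1$ there. For small $\eta_1$, it reaches $\|\zeta\|\le\varepsilon$ in finite time without leaving the $\eta_0$-neighborhood.

Under condition 1, the flow starts within $\eta_1$ of $\mathcal M^\star$. Under condition 2, the ordinary flow preserves block norms, so at some time it is within $\eta_1/2$ of $\mathcal M^\star$. The function $F$ depends smoothly on $(\alpha,\varepsilon)$ and equals the ordinary risk at $(0,0)$. For small $\alpha$ and $\varepsilon$, its flow is thus within $\eta_1$ of $\mathcal M^\star$ at that time.

**Step 3: a trapping region.** Fix $\alpha$. By Step 2, the flow reaches a set $\{\|z\|\le1,\ \max_b\beta_b\le\beta_{\max}\}$, with $\beta_{\max}$ independent of $\varepsilon$. Let $M_0$ bound $\Psi$ on this set.

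Choose $\bar\beta>\beta_{\max}$ so that $R>M_0+1$ when $\max_b\beta_b\ge\bar\beta$. Then choose $\bar z>1$ so that $\frac12z^{\mathsf T}\mathcal Hz>M_0+1$ when $\|z\|=\bar z$ and $\max_b\beta_b\le\bar\beta$. By (15), Assumption 4 holds for small $\varepsilon$ with

$$\Omega=\{\|z\|<\bar z,\ \max\nolimits_b\beta_b<\bar\beta\}.$$

**Step 4: part (a).** Since $R(\vartheta,0)\le M_0$, the minimum over $u$ is attained in $[0,\bar\beta]^B$. For such $u$, convexity of $\Psi$ and (15) give, on $\Omega$,

$$\Psi_\varepsilon\le R(\vartheta,u)+C\|z\|^2+\nabla_\beta\Psi_\varepsilon^{\mathsf T}(\beta-u)+C\varepsilon .$$

Also $\|z\|\le C\|\nabla_z\Psi_\varepsilon\|+C\varepsilon$. Multiplying by $\varepsilon^2$ gives

$$\Phi\le\varepsilon^2R(\vartheta,u)+C\varepsilon^3+\nabla_\beta\Phi^{\mathsf T}(\beta-u)+C\|\nabla_\theta\Phi\|^2 .$$

Replacing the base point $\vartheta$ by a nearest point changes $R$ by $O(\varepsilon)$. Now average and apply (7) and (8). The iterations before $n_1$ contribute only $O(1/t_n)$.

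**Step 5: part (b).** When $\mathcal M$ is a point, $S$ is positive definite on the whole tangent space of $\Theta$. By Assumption 5, no normalized block of $G^{\mathsf T}Z$ vanishes almost surely. Hence, for every $u\in\mathbb R^B$,

$$u^{\mathsf T}\nabla^2R\,u\ge c\sum_bu_b^2\,\mathbb E\|(G^{\mathsf T}Z)^b\|^2,$$

so $R$ is strongly convex.

By (15), $\Psi_\varepsilon(\cdot,\beta)$ is uniformly strongly convex on $\|z\|\le\bar z$, with minimizer $z(\beta)=O(\varepsilon)$. Let $\psi(\beta)=\Psi_\varepsilon(z(\beta),\beta)$. The mixed second derivatives of $\Psi_\varepsilon$ are $O(\varepsilon)$ at $z(\beta)$. The implicit function theorem therefore gives $\psi=R+O(\varepsilon)$ in $C^2$.

Thus $\psi$ is strongly convex, and its minimizer on $[0,\bar\beta]^B$ is $\beta^o=\beta^\star+O(\varepsilon)$. This identifies the unique minimizer $q^o$ of $\Phi$ on $\overline\Omega$ and its value. By Step 3, $q^o$ lies in $\Omega$, so it satisfies (3).

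Put $\Delta=\|\nabla_z\Psi_\varepsilon(z,\beta)\|$. Strong convexity in $z$ gives

$$\Psi_\varepsilon-\psi(\beta)\le C\Delta^2,\qquad\|\nabla_\beta\Psi_\varepsilon-\nabla\psi(\beta)\|\le C\Delta .$$

Strong convexity of $\psi$ gives

$$\psi(\beta)-\psi(\beta^o)\le\nabla\psi(\beta)^{\mathsf T}(\beta-\beta^o)-c\|\beta-\beta^o\|^2 .$$

Combine these bounds using Young's inequality, and multiply by $\varepsilon^2$:

$$\Phi-\Phi(q^o)\le\nabla_\beta\Phi^{\mathsf T}(\beta-\beta^o)+C\|\nabla_\theta\Phi\|^2\quad\text{on }\Omega .$$

Bounds (7) and (8) give the stated rate. Since $\Phi(q_n)$ converges, its limit is $\Phi(q^o)$. Uniqueness of the minimizer gives $q_n\to q^o$, and agreement extends this to every agent.

If $\partial_bR(\beta^\star)>0$, then $\gamma_b=\partial_b\Phi(q^o)>0$ for small $\varepsilon$, and Corollary 1 gives (10). Convexity of $\psi$ and (3) give $\Phi(q_n)-\Phi(q^o)\ge\gamma_b\beta_{b,n}$, which is of order $t_n^{-1/2}$. ∎

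## D Proof of Theorem 3

Divide all models by $\sqrt\mu$. By Lemma 1, this leaves $q$ unchanged and turns the step-sizes $(\mu,\alpha)$ into $(1,a)$, where $a=\alpha/\mu$. We use these units throughout. Constants may depend on $a$ and on the network, but not on $\mu$.

**Step 1: the disagreement.** Let $C_1$ bound $\|w^b\|\,\|\nabla_b\overline Q\|$ over all models whose block norms are at least one. Write $x_b=r_b\|E^b\|$, where $r_b$ is the centroid's block norm. If every agent's block norms are at least $\max(1,r_b/2)$, then the blockwise form of (11) gives

$$x_{b,+}\le\lambda\,(1+2C_1/r_b^2)\,(x_b+2C_1\sqrt K).\tag{16}$$

Fix $\lambda'\in(\lambda,1)$, and let $C_0=4C_1\sqrt K/(1-\lambda')$. Choose $\bar r\ge2$ with $\bar r^2\ge2C_0$ and $\lambda(1+2C_1/\bar r^2)\le\lambda'$.

Call a time *regular* if $r_b\ge\bar r$ and $x_b\le C_0$ for all $b$. By (16), the bounds $x_b\le C_0$ persist at the time following a regular one.

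**Step 2: the drift.** At a regular time, put $\eta=\max_br_b^{-2}$, $g^b_k=\nabla_{\theta^b}\varphi(\theta,0;\xi_k)$ and $\bar g^b=\frac1K\sum_kg^b_k$. Then

$$q(w_k)=(\theta,0)+O(\eta),\qquad r_bh_k^b=g_k^b+O(\eta).$$

Equation (6) becomes

$$r_{b,+}^4-r_b^4=\frac2K\sum_k\Big[4a\,\partial_b\varphi(\theta,0;\xi_k)+2r_b(e_k^b)^{\mathsf T}g^b_k\Big]+2\|\bar g^b\|^2+O(\eta).$$

This increment is bounded. The $g_k^b$ are conditionally independent with a common mean, and $\sum_ke_k^b=0$. The terms containing $e_k^b$ therefore have total conditional mean zero.

Differentiating the inner loop at $\beta=0$ gives

$$\partial_b\Phi(\theta,0)=-\sum_{j=1}^N\mathbb E\,\nabla_bQ(\theta;\mathcal X_j)^{\mathsf T}\nabla_bQ(\theta;\mathcal X_o)=-N\,\mathbb E_t\|\nabla_bJ^{(t)}(\theta)\|^2.$$

Consequently, at regular times,

$$\mathbb E[r_{b,+}^4-r_b^4\mid\text{past}]=2\Lambda_b+O(\|\theta-\theta^o\|+\eta),\qquad\theta_+^b=\theta^b-r_b^{-2}\bar g^b+O(\eta^2).\tag{17}$$

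Let $M_{b,n}$ be the sum of the centered increments of $r_b^4$ over regular times before $n$. It is a martingale with bounded increments, so $M_{b,n}/n\to0$ almost surely.

**Step 3: part (a).** Here every $\Lambda_b$ is positive. Put $p_i=\mu^{-2}+i$ and $\nu_i=p_i^{-1/2}$. Choose $c_1>0$ such that $c_1\le\Lambda_b$ and $r_{b,0}^4\ge c_1p_0$ for every $b$.

Let $V=J-J(\theta^o)$. Choose a small ball $U$ around $\theta^o$. On a neighborhood of its closure, $V$, $\|\nabla J\|^2$ and $\|\theta-\theta^o\|^2$ are comparable. Let $\tau$ be the first time at which $\theta_i\notin U$ or some $r_{b,i}^4<c_1p_i/2$.

For small $\mu$, all times before $\tau$ are regular, and the drift in (17) is at least $\Lambda_b$. Hence $r_{b,n}^4\ge c_1p_n+M_{b,n}$ for $n\le\tau$. By Azuma's inequality, the probability of stopping because of a norm is at most $B\sum_ne^{-cp_n}$. This tends to zero with $\mu$.

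The increments of $r_b^4$ are bounded, so $r_{b,i}^{-2}$ is comparable to $\nu_i$ before $\tau$. Writing $V_i=V(\theta_i)$, we obtain from (17)

$$\mathbb E[V_{i+1}-V_i\mid\text{past}]\le-c\nu_iV_i+C\nu_i^2,\qquad|V_{i+1}-V_i|\le C(\nu_i\sqrt{V_i}+\nu_i^2).$$

Young's inequality then gives

$$\mathbb E[V_{i+1}^2\mid\text{past}]\le(1-c\nu_i)V_i^2+C\nu_i^3 .$$

Since $\sum_i\nu_i^3=O(\mu)$, the process $V_i^2+C\sum_{j\ge i}\nu_j^3$, stopped at $\tau$, is a nonnegative supermartingale. By the maximal inequality, the probability of stopping because $\theta_i\notin U$ is $O(V_0^2+\mu)$.

Almost surely on $\{\tau=\infty\}$, the sequence $V_i^2$ converges and $\sum_i\nu_iV_i^2<\infty$. Since $\sum_i\nu_i=\infty$, it follows that $\theta_i\to\theta^o$. Now (17) gives $r_{b,n}^4/n\to2\Lambda_b$, that is, $\beta_{b,n}\sim a/\sqrt{2\Lambda_bn}$.

**Step 4: part (b).** Here $\Lambda_b<0$ for some $b$. Suppose that from some time on all agents remain within a small distance $\kappa$ of $(\theta^o,0)$. Their block norms are then at least $\sqrt{a/\kappa}$, and (11) gives $\limsup_i\|E_i\|\le C\sqrt\kappa$.

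For small $\kappa$, inequality (16) therefore applies at all late times, with contraction factor $\lambda'$. It follows that all late times are regular. At those times the drift in (17) is at most $\Lambda_b$. Thus $\limsup_nr_{b,n}^4/n\le\Lambda_b<0$ almost surely on this event, which is impossible. The choice of $\kappa$ involved neither $\mu$ nor the initialization. ∎

## E Proof of Theorem 4

The rows $x_j$ have identity covariance. The risk of a coefficient vector is therefore half its squared distance to the coefficients of the task.

Assumption 5 holds with $\mathcal M=\{\theta^\star\}$ and $Z=\pm Xu_k/\sqrt m$. Indeed, for tangent $\zeta\neq0$, the vector $G\zeta=X\zeta/\sqrt m$ is almost surely nonzero and is arbitrarily small with positive probability. The tangential coordinate of $G^{\mathsf T}Z$ in block $b$ is $\pm P_{bk}$, where

$$P_{bk}=\frac1m\sum_{j=1}^m(x_j^{\mathsf T}u_b)(x_j^{\mathsf T}u_k),$$

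and this is almost surely nonzero.

The ordinary risk is $\frac12\|\theta-\theta^\star\|^2$. Its flow converges in direction to $\theta^\star$ unless some block starts in the opposite direction. Thus Theorem 2(b) applies outside a null set of initializations.

**Part (a).** We have

$$R(\beta)=\frac1{2K}\sum_{k\le K}\sum_{b\le B}\mathbb E\big(\beta_bP_{bk}-\mathbf 1_{b=k}\big)^2 .$$

Here $\mathbb EP_{bk}=\mathbf 1_{b=k}$. The fourth moments of the sphere give $\operatorname{Var}P_{bk}<1/m$ for $b\ne k$ and $\operatorname{Var}P_{kk}<2/m$. Taking $\beta_b=\mathbf 1_{b\le K}$ shows that $R(\beta^\star)<(K+1)/(2m)$. This proves the risk bound for small $\varepsilon$.

The function $R$ is separable, and $\partial_bR(0)<0$ for $b\le K$. Hence $\beta_b^\star>0$, and $\beta^o_b>0$ for small $\varepsilon$.

Now let $b>K$. Reflecting the second coordinate of block $b$ leaves both $\Phi$ and $\Omega$ invariant. Uniqueness of the minimizer forces block $b$ of $\theta^o$ to equal $(1,0)$. The risk is a sum of nonnegative terms over blocks, and only the $b$-th term depends on $\beta_b$. At $\theta^o$ this term vanishes when $\beta_b=0$. Uniqueness therefore gives $\beta_b^o=0$.

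**Part (b).** Apply the preceding argument to the single agent $k$. In its limit, every block $\ell\ne k$ equals $(1,0)$ and is frozen. On a task of agent $\ell$, this block alone contributes $\varepsilon^2/2$ to the risk.

**Part (c).** We may assume $m<2B$. All gradient iterates lie in $w+\operatorname{span}(x_1,\dots,x_m)$. This span is a uniformly random $m$-dimensional subspace of $\mathbb R^{2B}$. The expected squared error on a task is thus at least

$$\Big(1-\frac m{2B}\Big)\,\|w-\theta^\star\mp\varepsilon u_k\|^2 .$$

Averaged over the two signs, the last factor is at least $\varepsilon^2$. ∎
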